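# When a Sicker Cohort Makes a Patient Look Safer: Peer Reversal in Latent Similarity Gaussian Processes and the Exact Cost of Preventing It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent Similarity Gaussian Processes (LSGPs) forecast a patient's suicide risk by borrowing from peers whose similarity is never negative. We ask whether the forecast can still fall when those peers get worse, and what it costs to prevent this. We give: (1) a proof that the exact LSGP posterior has such *peer reversals*, of any size, for patients with no prior events; (2) the exact asymptotic minimax trade-off between reversal and log-likelihood regret, over all forecasters; and (3) a median-based guardrail with which the LSGP attains the whole trade-off. In a large cohort, the LSGP removes all the regret of a per-patient model. In the worst case, a reversal-free method removes at most half of it with two patient subtypes, about 30% with three, and a fraction asymptotic to $2\pi/M^2$ with $M$.

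## 1 Introduction

Yacoby et al. [1] introduced the LSGP to forecast suicide-related events (SREs) and to supply clinicians with similar patients as precedents. Reasoning from precedent carries an expectation about direction. If other patients fare worse and this patient's record is unchanged, the forecast should not improve. We call a violation *peer reversal*.

**The simplest models meet this expectation.** An idiographic (per-patient) event rate ignores peers. A nomothetic (pooled) event rate rises with every peer event. A random-intercept model with fixed variances also has no reversals (Sec. 2).

**Learning the shape of the population breaks it.** Suppose 80% of patients have risk $0.0001$ per survey and 20% have risk $0.01$. After 100 event-free surveys, the Bayes forecast is $0.00094$. Now raise the second group's risk to $0.1$. The forecast falls to $0.00010$, because an event-free patient can no longer plausibly belong to that group. This inference is correct, but it could switch off an alert just as the cohort deteriorates.

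**A designer therefore needs to know the exchange rate.** The example shows that forbidding reversal costs something. It does not say whether the cost is minor or consumes most of the benefit of borrowing. We determine the cost exactly.

**Contributions.**

**(A) Peer Reversal in the LSGP.** Under conditions that cover every latent kernel tabulated in [1], the exact posterior learns the oracle forecast. As a consequence, adding SREs to peers' records can move an event-free patient's forecast from nearly one to nearly zero (Thm. 1).

**(B) The Exact Cost of Prevention.** For every number $M$ of subtypes and every reversal budget $r$, we give a constant $V_M(r)$ below which no forecaster's worst-case regret can fall, whatever the cohort size (Thm. 2).

**(C) An Optimal Guardrail.** Clipping the LSGP forecast to a band around a generalized median attains $V_M(r)$ (Thm. 3).

**Impact Relative to Related Work.** Apx. A gives details. *(i) Bayesian learning:* Bayes' rule is known not to preserve stochastic order in general [2, 3]. We quantify the loss from enforcing that order. *(ii) Empirical Bayes:* Existing monotone methods constrain dependence on a unit's *own* observation [4, 5], a property the oracle already has. We constrain dependence on everyone else, and know of no earlier minimax result for that constraint. *(iii) Decision support:* One version of the guardrail bounds reversal on every dataset, however the underlying model was fitted.

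## 2 MODEL CLASS

**Notation.** Fix survey responses $x_1,\dots,x_D$ and a nondegenerate compact interval $J\subset(0,1)$. A patient's *profile* $p\in J^D$ lists their SRE probabilities at these responses. A *population* is a law $G$ on $J^D$. Let $\mathcal G_M$ be the populations with at most $M$ atoms, called *subtypes*, and let $\mathcal G_\infty$ be all populations.

An index patient and $N$ peers are drawn independently from $G$. Labels are independent Bernoulli variables given the profiles. The index patient has $k\ge1$ labels at each $x_d$, with SRE counts $s\in\{0,\dots,k\}^D$. Each peer has been followed one step longer and has $k+1$ labels at each $x_d$. The array of peer labels is $Y$.

**Goal.** A *forecaster* is any map $\hat p(s,Y)\in[0,1]^D$. The oracle forecast is $p^G(s)=\mathbb E_G[p\mid s]$. With $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, define

$$\mathrm{Reg}(\hat p,G)=\frac{2k}{D}\sum_{d=1}^D\mathbb E\,\mathrm{kl}\big(p^G_d(s),\hat p_d(s,Y)\big).$$

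This is $2k$ times the expected held-out log-likelihood deficit relative to the oracle. On this scale, the idiographic forecast $s/k$, clipped to $J$, has worst-case regret tending to $1$ as $k\to\infty$.

**Model.** In the LSGP [1], patient $n$ has a code $z_n\sim\mathcal N(0,\mathbb I_{D_z})$ and risks $\mathrm{sigmoid}(f(x_d,z_n))$. Here $f$ is a Gaussian process with a code-independent mean and the Similarity Kernel

$$K^x(x,x')\,\sigma(z)\,\sigma(z')\,\rho\big(S(\varphi(z)-\varphi(z'))\big).$$

The amplitude $\sigma$ is continuous and positive. The warp $\varphi$ is continuous, injective and order-preserving. The importance matrix $S$ is diagonal and nonnegative. The correlation $\rho$ is continuous, positive-definite and $[0,1]$-valued, and equals $1$ exactly at the origin. We fix the hyperparameters and write $\hat p^{\mathrm L}(s,Y)$ for the exact posterior forecast.

**Quantifying Reversal.** We measure forecasts on the variance-stabilized scale

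$$g(p)=2\sqrt k\arcsin\sqrt p .$$

One unit is asymptotically one standard error of the patient's own estimate $\bar u_d=g(s_d/k)$. Write $G\preceq G'$ if profiles $p\sim G$ and $p'\sim G'$ can be coupled with $p\le p'$ coordinatewise.

**Definition 1.** The *reversal* and the *label-wise reversal* of a forecaster are

$$\mathrm{Rev}(\hat p)=\sup_{G\preceq G',\,s,\,d}\Big\{\mathbb E_{Y\sim G}\,g(\hat p_d(s,Y))-\mathbb E_{Y\sim G'}\,g(\hat p_d(s,Y))\Big\},$$

$$\mathrm{Rev}^*(\hat p)=\max_{Y\le Y',\,s,\,d}\Big\{g(\hat p_d(s,Y))-g(\hat p_d(s,Y'))\Big\}.$$

Coupling the labels gives $0\le\mathrm{Rev}\le\mathrm{Rev}^*$.

**Fixed-variance hierarchical pooling has no reversal.** Take $D=1$ and logits $f_n\sim\mathcal N(\beta_0,\tau^2)$, with a Gaussian prior on $\beta_0$ and fixed $\tau$. The only cross terms in the log-posterior are $\beta_0f_n/\tau^2$. The posterior is therefore multivariate totally positive, so increasing functions are nonnegatively correlated [6]. Changing a label of peer $n$ from 0 to 1 multiplies the likelihood by $e^{f_n}$. Hence $\mathrm{Rev}^*=0$.

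## 3 PEER REVERSAL

We first show that reversal arises under exact inference. It therefore has a different source from the variational personalization collapse studied in [1].

**Theorem 1** (Proof in Apx. B). **Suppose:**

**(i)** the matrix $[K^x(x_d,x_{d'})]_{d,d'}$ is nonsingular;

**(ii)** every importance is positive;

**(iii)** the support of the spectral measure of $\rho$ has nonempty interior.

**Then**, for every fixed $k$:

**(a)** As $N\to\infty$, $\hat p^{\mathrm L}(s,Y)\to p^G(s)$ in probability, uniformly over $s$ and $G\in\mathcal G_\infty$. In particular, the LSGP forecast clipped to $J$ has worst-case regret tending to $0$.

**(b)** For every $\varepsilon\in(0,1)$ there are $N$ and peer labels $Y\le Y'$ such that, for all $d$,

$$\hat p^{\mathrm L}_d(0,Y)>1-\varepsilon\qquad\text{and}\qquad\hat p^{\mathrm L}_d(0,Y')<\varepsilon .$$

Condition (iii) holds for the RBF, Matérn and rational-quadratic correlations. No further condition is placed on the warp or amplitude.

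**Characterizing the Cost of Prevention.** Fix a budget $r\ge0$. With $\xi\sim\mathcal N(0,1)$, let

$$\ell(t)=\mathbb E\,(\xi-t-r/2)_+^2,\qquad\ell(\infty)=0 .$$

**Definition 2.** For $2\le M<\infty$, set $h_0=\infty$ and $h_M=-\infty$, and define

$$V_M(r)=\min_{h_1,\dots,h_{M-1}\in\mathbb R}\ \max_{1\le j\le M}\big[\ell(h_{j-1})+\ell(-h_j)\big].$$

Also define $V_\infty(r)=2\ell(0)=\mathbb E\,(|\xi|-r/2)_+^2$.

**Proposition 1** (Proof in Apx. C.1). For $2\le M<\infty$:

**(a)** A vector $h$ is a minimizer if and only if its $M$ terms are equal. In that case

$$\ell(h_{j-1})+\ell(-h_j)=V_M(r)\qquad(1\le j\le M),\tag{1}$$

and $\Delta_j:=\ell(h_j)-\ell(h_{j-1})>0$ for $1\le j<M$. Thus $h_1>\dots>h_{M-1}$.

**(b)** There are positive weights $w_1,\dots,w_M$, summing to one, such that

$$V_M(r)=\sum_{j=1}^{M-1}\min_{a\in\mathbb R}\big[w_j\ell(-a)+w_{j+1}\ell(a)\big].$$

**(c)** As $M\to\infty$,

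$$V_\infty(r)-V_M(r)\sim\frac{\pi^2\,\ell'(0)^2}{\ell''(0)\,M^2}.$$

In particular, $1-V_M(0)\sim2\pi/M^2$.

**Theorem 2** (Proof in Apx. C.2). Let $2\le M\le\infty$. **Suppose** $\hat p^{(k)}$ are any forecasters, using any numbers $N_k$ of peers, with $\limsup_k\mathrm{Rev}(\hat p^{(k)})\le r$. **Then**

$$\liminf_{k\to\infty}\ \sup_{G\in\mathcal G_M}\mathrm{Reg}(\hat p^{(k)},G)\ \ge\ V_M(r).$$

**Why More Subtypes Cost More.** Hold a patient's record fixed and slide a population of well-separated subtypes upward. The oracle forecast rises with the nearest subtype, then drops when the next one arrives from below. It traces a sawtooth with $M$ teeth. A reversal-free forecast must approximate all $M$ teeth with one nondecreasing function.

## 4 GUARDRAILED INFERENCE

We now attain the bound. Let $\hat G$ be the LSGP's posterior predictive law, given $Y$, for a new patient's profile. For finite $M$, take $h$ from Prop. 1 and choose levels

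$$0=b_1<\dots<b_M=1,\qquad b_{j+1}-b_j=\lambda/\Delta_j,\tag{2}$$

where $\lambda$ is the normalizing constant. Set $\eta=k^{-1/4}$ and $H=\max_{1\le j<M}|h_j|+\log k$. Let $\tilde h$ equal $h$, except that $\tilde h_0=H$ and $\tilde h_M=-H$.

The *Guardrailed LSGP* performs the following steps for each $d$.

**Step 1 (cohort quantiles).** For $\omega\in(0,1)$, put $b_j^\omega=(1-\eta)b_j+\eta\omega$. Take the $b_j^\omega$-quantile of the $d$-th marginal of $\hat G$, clip it to $J$, and apply $g$. Call the result $\tau_j^\omega$.

**Step 2 (center).** Let $\hat c_d$ be

$$\int_0^1\operatorname{median}\big\{\tau_1^\omega,\dots,\tau_M^\omega,\ \bar u_d+\tilde h_0,\dots,\bar u_d+\tilde h_M\big\}\,d\omega,$$

clipped to $g(J)$. For $M=\infty$, skip Step 1 and let $\hat c_d$ be $\bar u_d$ clipped to $g(J)$.

**Step 3 (guardrail).** Report the point of $\hat I_d=\{q\in J:|g(q)-\hat c_d|\le r/2\}$ nearest to $\hat p^{\mathrm L}_d(s,Y)$.

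**Theorem 3** (Proof in Apx. D). Let $2\le M\le\infty$ and $r\ge0$. **Suppose** the assumptions of Thm. 1 hold. **Then** there are numbers $N_0(k)$ such that, for any $N_k\ge N_0(k)$, the Guardrailed LSGP satisfies, as $k\to\infty$:

**(a)** $\mathrm{Rev}\le r+O(k^{-1/4})$;

**(b)** $\sup_{G\in\mathcal G_M}\mathrm{Reg}\to V_M(r)$.

For $M=\infty$, it also satisfies $\mathrm{Rev}^*\le r$ for every $k$ and $N$.

The guarantee in (a) covers all pairs of ordered populations, including those with more than $M$ subtypes.

## 5 RESULTS: THE TRADE-OFF

Thms. 2 and 3 identify $V_M(r)$ as the exact asymptotic minimax regret. Eq. 1 and the formula for $V_\infty$ give the following values. The idiographic model scores $1$ and the unconstrained LSGP scores $0$.

| Budget (standard errors) | $M=2$ | $M=3$ | $M=4$ | $M=\infty$ |
|---|---|---|---|---|
| $r=0$ | 0.50 | 0.70 | 0.80 | 1.00 |
| $r=1$ | 0.21 | 0.29 | 0.34 | 0.42 |
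| $r=2$ | 0.08 | 0.11 | 0.12 | 0.15 |

**Result 5.1: Most of the Worst-Case Gain Requires Reversal.** Without a bound on the number of subtypes, the idiographic forecast is asymptotically minimax among reversal-free forecasters. Additional peers cannot improve on it.

**Result 5.2: No Choice of Model Avoids the Trade-Off.** Since $V_2(r)>0$ for every $r$, any method whose worst-case regret vanishes on two-subtype populations has unbounded reversal as $k\to\infty$.

**Result 5.3: A Modest Budget Recovers Most of the Gain.** Keeping the LSGP within one standard error of the idiographic forecast guarantees $\mathrm{Rev}^*\le2$. It also removes about 85% of the worst-case idiographic regret, which is optimal for that budget.

**Result 5.4: Optimal Reversal-Free Rules Are Simple.** For $M=3$, Eq. 1 gives $h_1=-h_2\approx0.217$, and the levels are $0,\tfrac12,1$. Apart from the smoothing by $\eta$ and the cap $H$, the rule moves the patient's estimate toward the population median by at most $0.217$ standard errors. It then clips the result to the population's range.

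## 6 LIMITATIONS & FUTURE WORK

**Asymptotic Regime.** The constants are limits for long records, and attaining them uses a large cohort. Our design has finitely many survey responses and conditionally independent labels. We have not measured reversal on clinical data, where overlapping forecast windows make labels dependent.

**Label-Wise Reversal.** Under a constraint on $\mathrm{Rev}^*$, our results give the exact value for $M=\infty$. For finite $M$ they place it between $V_M(r)$ and $V_\infty(r)$, which differ by $O(M^{-2})$. Its exact value is open.

**Approximate Inference.** Thm. 2 applies to every algorithm, as does the label-wise guarantee of the $M=\infty$ guardrail. The other guarantees concern the exact posterior with fixed hyperparameters.

# APPENDIX

## A RELATED WORK

**Order and Bayesian Updating.** Updating preserves likelihood-ratio order but can destroy first-order stochastic dominance [2, 3]. The example in Sec. 1 is an instance of this known fact. Our contribution is the optimal regret when the weaker order must be respected, exactly or within a budget.

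**Empirical Bayes.** Learning the oracle from peers goes back to Robbins [7], who also observed that the binomial oracle requires peers with one more trial. Regret rates for unconstrained estimators are studied in [8]. The monotone estimators of [4, 5] impose a shape shared by the oracle. Our constraint excludes the oracle, so its cost persists with unlimited peers. Our consistency argument follows Diaconis and Freedman [9], and our quantile estimates use a moment inequality from [10].

**Limited Borrowing.** Restricted Bayes rules originate in [11]. Our $M=\infty$ guardrail is a limited translation rule of Efron and Morris [12], which they introduced to protect atypical individuals. We show that it is exactly minimax under a different constraint. The center for finite $M$ has the form of Moulin's generalized median [13]. The new ingredients are its offsets (Eq. 1), its levels (Eq. 2) and the proof of their optimality. The inverse-square term in Prop. 1(c) parallels Bickel's expansion for a bounded normal mean [14].

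## B THEORY FOR THE MODEL

**Proof of Thm. 1.** Take a measurable version of $F(z)=(f(x_d,z))_{d\le D}$. Let $\Gamma$ be the law of a code, and let $G_F$ be the law of $\mathrm{sigmoid}(F(z))$ for $z\sim\Gamma$. Given $F$, profiles are independent draws from $G_F$. Bayes' rule therefore gives

$$\hat G=\mathbb E[G_F\mid Y],\qquad\hat p^{\mathrm L}(s,Y)=p^{\hat G}(s).$$

For a law $G$ on $[0,1]^D$, let $\mu(G)$ be the law of a peer's count vector. The set $\mathcal M=\mu(\mathcal G_\infty)$ is compact, and all entries of its members are at least some $2c_0>0$.

**Part 1: The prior of $\mu(G_F)$ charges every neighborhood of every point of $\mathcal M$.** Let $C$ be a closed ball of codes and $\Lambda$ the spectral measure of $\rho$. For $a\in L^2(C,\Gamma)$, the quadratic form of the latent kernel is

$$\int\Big|\int_Ca(z)\sigma(z)e^{i\nu\cdot S\varphi(z)}\,d\Gamma(z)\Big|^2d\Lambda(\nu).$$

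The inner integral is entire in $\nu$. If the form vanishes, (iii) makes that integral vanish identically. The image of $a\sigma\,d\Gamma$ under $S\varphi$ is then the zero measure. By (ii), $S\varphi$ is a homeomorphism of $C$ onto its image, so $a=0$.

Together with (i), this shows that the Gaussian element $F|_C$ of $L^2(C,\Gamma;\mathbb R^D)$ has an injective covariance operator. It therefore has full support.

Since $\Gamma$ is nonatomic, every $G\in\mathcal G_\infty$ equals $G_{F_0}$ for some bounded measurable $F_0$. Count probabilities are Lipschitz in the logits, so for a constant $C_{k,D}$,

$$\|\mu(G_F)-\mu(G)\|_1\le C_{k,D}\|F-F_0\|_{L^2(C,\Gamma)}+2\Gamma(C^c).$$

Taking $C$ large proves the claim. By compactness, all $\delta$-balls centered in $\mathcal M$ have prior mass at least some $\pi_\delta>0$.

**Part 2: The forecast is uniformly consistent.** Let $\hat\mu$ be the peers' count histogram. The likelihood of $\mu$ is proportional to $\exp(-N\,\mathrm{KL}(\hat\mu\|\mu))$. Fix $\varepsilon>0$, and choose $\delta\le\min(c_0,\varepsilon/2)$ with $4\delta^2/c_0\le\varepsilon^2/16$.

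Suppose $\|\hat\mu-\mu(G)\|_1\le\delta$. This event has probability tending to one uniformly in $G$.

- If $\|\mu-\mu(G)\|_1<\delta$, the chi-square bound gives $\mathrm{KL}(\hat\mu\|\mu)\le4\delta^2/c_0$.
- If $\|\mu-\mu(G)\|_1>\varepsilon$, Pinsker's inequality gives $\mathrm{KL}(\hat\mu\|\mu)\ge\varepsilon^2/8$.

The second set thus has posterior mass at most $\pi_\delta^{-1}e^{-N\varepsilon^2/16}$. Since $\mu(\hat G)$ is the posterior mean of $\mu(G_F)$, it converges to $\mu(G)$ in probability, uniformly in $G$.

The Bernstein polynomials form a basis, so the same convergence holds for

$$\int P\,d\hat G\ \longrightarrow\ \int P\,dG\tag{3}$$

whenever $P$ has degree at most $k+1$ in each coordinate. Now $p_d^G(s)=\int p_dL_s\,dG\big/\int L_s\,dG$, where $L_s(p)=\prod_ip_i^{s_i}(1-p_i)^{k-s_i}$. The denominator is bounded below on $\mathcal G_\infty$, which gives convergence of the forecast. The regret claim follows because $\mathrm{kl}$ is bounded and continuous on $J^2$. This proves (a).

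**Part 3: Reversals can have any size.** Put $a=\varepsilon/2$. Let $G_q$ give mass $w$ to the profile $a\mathbf 1$ and mass $1-w$ to $q\mathbf 1$. Then

$$p_d^{G_q}(0)=\frac{wa(1-a)^{kD}+(1-w)q(1-q)^{kD}}{w(1-a)^{kD}+(1-w)(1-q)^{kD}}.$$

Take $q=1-a$, and choose $w>0$ so small that this exceeds $1-\varepsilon$. Then choose $q'\in(q,1)$ so close to $1$ that $p_d^{G_{q'}}(0)<\varepsilon$.

Since $G_q\preceq G_{q'}$, the peers' labels can be coupled with $Y\le Y'$. The LSGP does not depend on $J$, so we may apply (a) with $J=[a,q']$. Both inequalities in (b) then hold with probability tending to one. ∎

## C THEORY FOR PEER REVERSAL

### C.1 Proof of the Properties of the Minimax Constant

**Proof of Prop. 1.** Write $V=V_M(r)$. The function $\ell$ is smooth, positive and strictly convex, with $\ell'<0$ and $\ell(-\infty)=\infty$.

**Part 1: Minimizers equalize.** The objective in Def. 2 is convex and coercive, so it has a minimizer. A point $h$ is a minimizer exactly when some probability vector $w$, supported on the maximal terms, satisfies

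$$w_j\ell'(-h_j)=w_{j+1}\ell'(h_j)\qquad(1\le j<M).$$

For every $h$, these equations have exactly one probability solution, and all its entries are positive. Hence $h$ is a minimizer exactly when all $M$ terms are maximal. This gives Eq. 1.

The same equations say that $h_j$ minimizes $w_j\ell(-a)+w_{j+1}\ell(a)$. Multiplying Eq. 1 by $w_j$ and summing proves (b).

**Part 2: The offsets decrease.** Taking $h=0$ shows $V\le2\ell(0)$. Equality would make $h=0$ a minimizer whose first term $\ell(0)$ is less than $V$, contradicting Eq. 1. So $\gamma:=2\ell(0)-V>0$. By Eq. 1,

$$\Delta_j=\gamma+\chi(h_j),\qquad\chi(t):=\ell(t)+\ell(-t)-2\ell(0)\ge0 .$$

This completes (a).

**Part 3: Asymptotics.** For $0\le j<M$, let $A_j=\ell(h_j)-\ell(0)$. These numbers increase from $-\ell(0)$ to $\ell(0)-\gamma$ in steps $\Delta_j\ge\gamma$. Thus $\gamma\to0$ as $M\to\infty$.

Fix a small $\delta>0$ and take $M$ large. A step $[A_{j-1},A_j]$ with $|A_j|\ge\delta$ has $\chi(h_j)$ bounded below in terms of $\delta$. There are therefore $O_\delta(1)$ such steps. They avoid a neighborhood of zero that does not depend on $M$. This is clear if $A_j\le-\delta$. If $A_j\ge\delta$, then $h_j$ is negative and bounded away from zero, and Eq. 1 gives $A_{j-1}=\ell(0)-\ell(-h_j)-\gamma$.

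Put $\beta=\ell''(0)/\ell'(0)^2$. On each remaining step, Taylor's theorem gives

$$\Delta_j=(1+O(\delta))(\gamma+\beta A_j^2),$$

and $|A^2-A_j^2|=O(\delta)\Delta_j$ for $A$ in the step. Each such step therefore contributes $1+O(\delta)$ to $\int dA/(\gamma+\beta A^2)$. Their union contains the neighborhood above, so the integral over it is $\pi/\sqrt{\beta\gamma}+O_\delta(1)$. Hence

$$M=(1+O(\delta))\frac{\pi}{\sqrt{\beta\gamma}}+O_\delta(1).$$

Letting $M\to\infty$ and then $\delta\to0$ gives $\gamma\sim\pi^2/(\beta M^2)$. For $r=0$ we have $\ell(0)=\tfrac12$, $\ell'(0)^2=2/\pi$ and $\ell''(0)=1$. ∎

### C.2 Proof That No Forecaster Does Better

Taylor's theorem gives, for $p,q$ in any fixed compact subinterval of $(0,1)$,

$$\big|2k\,\mathrm{kl}(p,q)-y^2\big|\le C|y|^3/\sqrt k,\qquad y=g(p)-g(q).\tag{4}$$

Moreover, $\mathrm{kl}(p,q)$ increases as $q$ moves away from $p$. So for each fixed $B>0$, uniformly in $p\in J$ and $q\in[0,1]$,

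$$2k\,\mathrm{kl}(p,q)\ge\min(y^2,B^2)-o(1).\tag{5}$$

**Proof of Thm. 2.** Since $\mathcal G_M\subset\mathcal G_\infty$ and $V_M(r)\to V_\infty(r)$, it suffices to treat finite $M$.

Take $w$ from Prop. 1(b). Fix $B>0$, $L>2B$ and $T>ML$. All $o(1)$ terms refer to $k\to\infty$ with these constants fixed. Pick $p_\circ$ in the interior of $J$, and subtract a constant from $g$ so that $g(p_\circ)=0$.

For $t\in[0,T]^D$, let $G_t$ put mass $w_j$ on the profile $g^{-1}(t+jL\mathbf 1)$, for $j=1,\dots,M$. For large $k$, every $G_t$ lies in $\mathcal G_M$. Also, $t\le t'$ implies $G_t\preceq G_{t'}$. We bound the regret averaged over uniform $t$.

**Part 1: Average out the peers.** Define $m_d(s,t)=\mathbb E_{Y\sim G_t}\,g(\hat p_d(s,Y))$. The map $u\mapsto\mathrm{kl}(p,g^{-1}(u))$ is convex, because $-\log\sin$ and $-\log\cos$ are convex on $[0,\pi/2]$. By Jensen's inequality, replacing the forecast by $g^{-1}(m_d(s,t))$ cannot increase its regret under $G_t$. The reversal assumption gives

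$$m_d(s,t)\le m_d(s,t')+r+o(1)\qquad\text{for }t\le t'.\tag{6}$$

**Part 2: Pass to a Gaussian approximation.** Call $s$ *central* if $\bar u\in[ML+B,\ T+L-B]^D$. Put $\kappa=(kp_\circ(1-p_\circ))^{-1/2}$. The number of central $s$ is

$$(1+o(1))\,\big(T-(M-1)L-2B\big)^D\kappa^{-D}.$$

By the de Moivre–Laplace theorem, a patient with profile $g^{-1}(u)$ produces $s$ with probability $(1+o(1))\kappa^D\phi_D(\bar u-u)$. Here $\phi_D$ is the standard Gaussian density, and the estimate is uniform for bounded $u$ and $\bar u$.

Fix a central $s$ and define the cubes

$$C_j=\{\bar u-jL\mathbf 1+e:\ e\in[-B,B]^D\},\qquad j=1,\dots,M.$$

They are disjoint subsets of $[0,T]^D$, and every point of $C_{j+1}$ lies below every point of $C_j$.

When $t\in C_j$, subtype $j$ sits at $\bar u+e$. The posterior odds of any other subtype $i$ against $j$ are at most $(1+o(1))(w_i/w_j)e^{-L(L-2B)/2}$. The derivative of $g$ varies by a factor $1+o(1)$ over the range of the subtypes. Consequently

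$$\big|g(p_d^{G_t}(s))-\bar u_d-e_d\big|\le\varepsilon_L+o(1),\qquad\varepsilon_L:=\frac{ML\,e^{-L(L-2B)/2}}{\min_iw_i}.\tag{7}$$

**Part 3: Apply the order constraint.** Fix $d$ and put $\psi(t)=m_d(s,t)-\bar u_d$. For $1\le j<M$, let $a_j=\inf_{C_j}\psi+r/2$. Set $a_0=\infty$ and $a_M=-\infty$. By Eq. 6,

$$a_j-r/2\le\psi\le a_{j-1}+r/2+o(1)\qquad\text{on }C_j .$$

Let $q_B(y)=\min(y_+^2,B^2)$. This function is nondecreasing, and $q_B(y)+q_B(-y)=\min(y^2,B^2)$. Both $q_B$ and $\min(y^2,B^2)$ are $2B$-Lipschitz. By Eqs. 5 and 7, the loss $2k\,\mathrm{kl}$ at $(s,t,d)$, for $t\in C_j$, is at least

$$q_B(a_j-r/2-e_d)+q_B(e_d-a_{j-1}-r/2)-2B\varepsilon_L-o(1).$$

On $C_j$, the probability of $s$ is at least $(1-o(1))\kappa^Dw_j\phi_D(e)$. Define

$$\ell_B(a)=\int_{[-B,B]^D}q_B(e_1-a-r/2)\,\phi_D(e)\,de .$$

Integrating the two $q_B$ terms against $w_j\phi_D(e)$ and summing over $j$ gives

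$$\sum_{j=1}^Mw_j\big[\ell_B(-a_j)+\ell_B(a_{j-1})\big]\ \ge\ V^B:=\sum_{j=1}^{M-1}\inf_a\big[w_j\ell_B(-a)+w_{j+1}\ell_B(a)\big].$$

**Part 4: Remove the truncations.** Sum over central $s$, average over $d$, and divide by $T^D$. All omitted losses are nonnegative, so

$$\liminf_k\sup_{G\in\mathcal G_M}\mathrm{Reg}\ \ge\ \Big(1-\frac{(M-1)L+2B}{T}\Big)^D\big(V^B-2B\varepsilon_L\big).$$

Letting $T\to\infty$ and then $L\to\infty$ leaves $V^B$.

As $B\to\infty$, the nonincreasing functions $\ell_B$ increase to $\ell$, locally uniformly by Dini's theorem. For $|a|\ge A$, each bracket defining $V^B$ is at least $\ell_B(-A)\min_iw_i$. This exceeds $V_M(r)$ once $A$ and then $B$ are large. The infima may therefore be restricted to a fixed compact interval, and Prop. 1(b) gives $V^B\to V_M(r)$. ∎

## D THEORY FOR GUARDRAILED INFERENCE

We use the following result of Tian, Kong and Valiant [10, Thm. 3]. If laws $P,P'$ on $[0,1]$ have moments $\alpha_i,\alpha_i'$, then their Wasserstein distance satisfies

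$$W_1(P,P')\le\frac\pi k+3^k\sum_{i=1}^k|\alpha_i-\alpha_i'|.\tag{8}$$

**Proof of Thm. 3.** Fix $d$ and suppress it. Let $c(s,G)$ be the center computed with $G$ in place of $\hat G$. For $M=\infty$, we have $\hat c=c(s,G)$, and we set $H=0$.

**Part 1: The estimated center is accurate.** The median is nondecreasing in each argument and 1-Lipschitz in the supremum norm. The $W_1$ distance is the $L^1$ distance between quantile functions, and $g$ is $C\sqrt k$-Lipschitz on $J$. Hence, for finite $M$,

$$|\hat c-c(s,G)|\le\frac{CM\sqrt k}{\eta}\,W_1(\hat G,G),$$

where $W_1$ compares the $d$-th marginals.

By Eqs. 3 and 8 and Thm. 1(a), we can choose $N_0(k)$ with the following property. For every $G\in\mathcal G_\infty$ and $N\ge N_0(k)$, with probability at least $1-k^{-2}$,

$$|\hat c-c(s,G)|\le C'k^{-1/4}\quad\text{and}\quad|\hat p^{\mathrm L}(s,Y)-p^G(s)|\le k^{-2}\qquad\text{for all }s.\tag{9}$$

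All reported forecasts lie in $J$. The exceptional event therefore contributes $O(1/k)$ to both regret and reversal.

**Part 2: The reversal budget holds.** If $G\preceq G'$, their marginal quantiles are ordered, so $c(s,G)\le c(s,G')$. On the $g$ scale, the reported forecast is within $r/2$ of $\hat c$. Eq. 9 now gives (a). For $M=\infty$, the center does not depend on $Y$, so $\mathrm{Rev}^*\le r$ always.

**Part 3: Regret is bounded by the distance to the band.** Let $p$ be the index patient's true risk, $u=g(p)$ and $\xi_k=\bar u-u$. Given $p$, the variable $\xi_k$ converges in law to $\mathcal N(0,1)$, uniformly over $p\in J$. Its fourth moments are uniformly bounded, because $|\xi_k|\le C\sqrt k\,|s/k-p|$.

The point of $\hat I$ nearest to $p^G(s)$ minimizes $\mathrm{kl}(p^G(s),\cdot)$ over $\hat I$. Under Eq. 9, the reported forecast is within $k^{-2}$ of that point, which changes $2k\,\mathrm{kl}$ by $O(1/k)$.

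The map $p\mapsto\min_{q\in\hat I}\mathrm{kl}(p,q)$ is convex, by joint convexity of $\mathrm{kl}$. Since $p^G(s)=\mathbb E_G[p\mid s,Y]$, Jensen's inequality bounds the regret in this coordinate by

$$2k\,\mathbb E\min_{q\in\hat I}\mathrm{kl}(p,q)+O(1/k).$$

Each median in Step 2 lies in $[\bar u-H,\bar u+H]$, because $M+1$ of its $2M+1$ arguments do. So both $\hat c$ and $c(s,G)$ are within $|\xi_k|+H$ of $u$. Since $H=O(\log k)$, Eqs. 4 and 9 bound the regret by

$$\mathbb E\big(|u-c(s,G)|-r/2\big)_+^2+o(1),\tag{10}$$

uniformly in $G$. Clipping the center to $g(J)$ only moves it toward $u$, so we may omit that clipping. For $M=\infty$, Eq. 10 is then at most $V_\infty(r)+o(1)$.

Now let $M<\infty$ and $G\in\mathcal G_M$. The integrand in Eq. 10 is convex in the center. It thus suffices to bound Eq. 10, uniformly in $\omega$, with the center replaced by the single median $c^\omega$ built from the quantiles of $G$.

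**Part 4: The loss at one subtype.** The marginal of $G$ has at most $M$ atoms. Their cumulative weights divide $(0,1]$ into rank intervals, using at most $M-1$ interior *cuts*.

Consider an atom $u$ with rank interval $(a,a']$. Let

$$i=\#\{j:b_j^\omega\le a\},\qquad i'=\#\{j:b_j^\omega\le a'\}.$$

Then $\tau_j^\omega\le u$ for $j\le i'$, and $\tau_j^\omega\ge u$ for $j>i$. It follows that

$$\min(u,\ \bar u+\tilde h_i)\le c^\omega\le\max(u,\ \bar u+\tilde h_{i'}).$$

For the upper bound, the $M+1$ arguments $\tau_1^\omega,\dots,\tau_{i'}^\omega,\ \bar u+\tilde h_{i'},\dots,\bar u+\tilde h_M$ are all at most the right side. The lower bound uses $\tau_{i+1}^\omega,\dots,\tau_M^\omega,\ \bar u+\tilde h_0,\dots,\bar u+\tilde h_i$ in the same way.

The loss at this atom is therefore at most

$$(\xi_k+\tilde h_{i'}-r/2)_+^2+(-\xi_k-\tilde h_i-r/2)_+^2 .$$

Atoms with $i'=0$ or $i=M$ have total weight at most $\eta$, so they contribute $O(\eta H^2)=o(1)$. For every other atom, Eq. 1 bounds the expected loss, up to a uniform $o(1)$, by

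$$\ell(-h_{i'})+\ell(h_i)=V_M(r)+\ell(h_i)-\ell(h_{i'-1}).$$

This includes $i=0$ and $i'=M$, since $\mathbb E(\pm\xi_k-H)_+^2\to0$. The *excess* over $V_M(r)$ equals $\Delta_i$ if $i=i'$. It equals $-\sum_{i<j<i'}\Delta_j$ if $i<i'$.

**Part 5: The total excess is nonpositive.** For $1\le j<M$, call $[b_j^\omega,b_{j+1}^\omega)$ *zone $j$*. By Eq. 2 its length is $(1-\eta)\lambda/\Delta_j$. No zone contains $0$ or $1$.

- An atom with positive excess has both endpoints in one zone $j$, so that zone contains at least two cuts. Such atoms have total weight at most the zone's length. Together they contribute at most $(1-\eta)\lambda$.
- If zone $j$ contains no cut, it lies inside the rank interval of an atom with $i<j<i'$. That atom's weight is at least the zone's length. Its term $-\Delta_j$ contributes at most $-(1-\eta)\lambda$.

There are $M-1$ zones and at most $M-1$ cuts. Zones with no cut are therefore at least as numerous as zones with two or more. Hence the weighted excess is at most zero, and

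$$\sup_{G\in\mathcal G_M}\mathrm{Reg}\le V_M(r)+o(1).$$

By (a), Thm. 2 supplies the matching lower bound, for finite $M$ and for $M=\infty$. This proves (b). ∎
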